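\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[square,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\td}{\,\mathrm{d}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{A Short Proof of the HJB Characterization\\ in the Bayesian Parking Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Free parking lots arrive according to a Poisson process whose unknown intensity has a gamma prior. Ankirchner, Bernburg and Thiel showed that the value function of the resulting stopping problem is the only bounded solution of an infinite HJB system, and that it determines an optimal rule. Their costs obey a polynomial growth bound and, beyond the target, monotonicity and submartingale conditions. We give a short, self-contained proof under the same assumptions. An integrating factor turns the system into a monotone fixed point equation, and one pathwise inequality gives verification, uniqueness and optimality together. For the distance cost we also prove, under explicit conditions on the parameters, that the One-Step-Look-Ahead rule is strictly suboptimal.
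\end{abstract}

\begin{center}\footnotesize
\begin{tabular}{r@{ : }p{10cm}}
{\itshape 2020 MSC} & Primary: 60G40; secondary: 62L15, 60G55.\\
{\itshape Keywords} & parking problem, Bayesian stopping, HJB equation, jump chain.
\end{tabular}
\end{center}

\section*{Introduction}

A driver enters a one-way street at $S<0$ and wants to park near the origin. She finds free lots at the jump times of a Poisson process $N$, and a lot that she passes is lost. She has only a gamma prior for the intensity, so each stretch of street also tells her how many lots to expect further on. Taking the $k$-th free lot at position $t$ costs $c(t,k)$. Her task is to minimize $\E[c(\tau,N_\tau)]$ over the stopping times $\tau$ that select a free lot.

\citet[Theorem~2]{ABT} characterize the value function by an infinite system of ODEs and express an optimal rule in terms of it. The coefficients of the system are unbounded in $k$. Their existence proof therefore truncates the nonlinearity, finds a local contraction in an exponentially weighted norm, establishes upper and lower a priori bounds, and continues the solution along the street. Their verification decomposes the paths and uses the compensator of $N$ and a stochastic integral.

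We prove the same theorem without these steps. The proof rests on two observations. First, multiplying the $k$-th equation by an integrating factor absorbs its coefficient into a probability density, that of the next free lot. The resulting fixed point map preserves order, so a solution arises as a decreasing limit, and its bounds come with it. Second, the number of free lots before the target has finite mean. We may therefore add up, over the lots that the driver inspects, the trivial bounds for the minimum of two numbers, take expectations, and cancel. This identifies every bounded solution with the value function and exhibits an optimal rule.

\textbf{Comparison with the literature.}
The parking problem goes back to \citet{MM}. For Poisson arrivals see \citet{ST}, for a Bayesian model in discrete time \citet{Tam}, and for learning over repeated rounds \citet{AT}. The model and the statement of Theorem~\ref{thm:main} are due to \citet{ABT}, whose proof is the only earlier one known to us.

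Our tools are classical. Treating a stopping problem at Poisson arrivals as a problem in discrete time, and linking it to a differential equation, goes back to \citet{Elf} and \citet{Sie}. First-jump operators are iterated by \citet{Gug} for piecewise deterministic processes, by \citet{LRS} for Poisson stopping opportunities, and by \citet{Hob} for discounted problems with an intensity driven by a diffusion. Closest in method are \citet{LR}. For an independent Poisson clock of constant rate, they obtain a fixed point by monotone iteration and then treat uniqueness, comparison with arbitrary rules, and optimality separately. \citet{DLSV} use Snell envelopes for general arrival processes and c\`adl\`ag rewards that vanish after a fixed horizon. Our verification is a form of the discrete-time martingale argument, see \citet{CRS}, summed as in the proof of Wald's identity. No theorem from these works is used below. What we contribute is the short route to the result of \citet{ABT}.

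\section{Model and main result}\label{sec:model}

Fix $S<0$ and $\alpha_S,\beta_S>0$. Let $(N_t)_{t\ge S}$, with $N_S=0$, be a Poisson process whose random intensity is gamma distributed with shape $\alpha_S$ and rate $\beta_S$. Write $(\cF_t)$ for its natural filtration, and put
\[
\Delta_t:=N_t-N_{t-},\qquad \beta_t:=\beta_S+t-S,\qquad
\lambda(t,k):=\frac{\alpha_S+k}{\beta_t}.
\]
Let $\tau_t^1<\tau_t^2<\dots$ be the jump times strictly after $t$, and $\tau_t^0:=t$. Let $\cT$ be the set of stopping times with values in the jump times of $N$, and $\cT_t:=\{\tau\in\cT:\tau\ge t\}$. As the filtration is the natural one, we regard stopping times as functions of the path. Whether a rule has stopped by a given jump depends only on the path up to that jump.

Let $c:[S,\infty)\times\N_0\to[0,\infty)$ be measurable and $C_t:=c(t,N_t)$. Throughout, we make the assumptions of \citet{ABT}:
\begin{enumerate}[label=(C\arabic*)]
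\item\label{C1} For $t\ge0$, the sequence $c(t,\cdot)$ is non-increasing.
\item\label{C2} There are $K>0$ and $\delta\in[0,\alpha_S)$ with $c(t,k)\le K(1+|t|^\delta)$ for all $(t,k)$.
\item\label{C3} The process $(C_t)_{t\ge0}$ is a submartingale, and $\E C_\tau\ge\E C_\sigma$ whenever $\sigma,\tau\in\cT$ and $\tau\ge\sigma\ge0$ a.s.
\end{enumerate}
The value function is
\[
V(t,k,\Delta):=\inf_{\tau\in\cT_t}\E[C_\tau\mid N_t=k,\ \Delta_t=\Delta],
\qquad t\ge S,\ k\in\N_0,\ \Delta\in\{0,1\}.
\]
By Bayes' formula, given any path up to $t$ with $N_t=k$, the process continues as a Poisson process with a gamma intensity of shape $\alpha_S+k$ and rate $\beta_t$. This also gives the conditioning its meaning when the event is null: the count continues from $k$ in this way, independently of the past, and stopping at $t$ is allowed exactly when $\Delta=1$. We write $P_{t,k}$ and $\E_{t,k}$ in the case $\Delta=0$.

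Fixing the path up to a deterministic time $s$ fixes whether $\tau>s$. If it is, $\tau$ becomes an admissible rule for the later jumps, whose law depends on the fixed path only through $N_s$. Fubini's theorem thus gives, for $t\le s$ and $\tau\in\cT_t$,
\begin{equation}\label{eq:restart}
\E_{t,k}[C_\tau\mid\cF_s]\ge V(s,N_s,0)\quad\text{a.s. on }\{\tau>s\}.
\end{equation}
In the same way, a driver at a free lot either takes it or follows a rule for the later jumps, and both options are open to her. So, with $\wedge$ denoting the minimum,
\begin{equation}\label{eq:choice}
V(t,k,1)=c(t,k)\wedge V(t,k,0).
\end{equation}

The passage from one free lot to the next is described by the operator
\begin{equation}\label{eq:Q}
Qf(t,k):=\int_t^\infty f(s,k+1)\,\frac{a\beta_t^{a}}{\beta_s^{a+1}}\td s,
\end{equation}
defined for measurable $f$ that are bounded below. Here and later, $a$ abbreviates $\alpha_S+k$.

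\begin{prop}\label{prop:chain}
Under $P_{t,k}$, the states $X_j:=(\tau_t^j,N_{\tau_t^j})$, $j\ge0$, form a Markov chain with transition operator $Q$. For every $r\ge0$, the function $Qc$ is bounded on $[S,r]\times\N_0$.
\end{prop}

\begin{proof}
Given the intensity $x$, the first $n$ jumps after $t$ have density $x^ne^{-x(s_n-t)}$ on $\{t=s_0<s_1<\dots<s_n\}$. Averaging over the gamma law gives
\[
\frac{\Gamma(a+n)}{\Gamma(a)}\,\frac{\beta_t^a}{\beta_{s_n}^{a+n}}.
\]
The quotient of these densities for $n+1$ and $n$ is the density in \eqref{eq:Q} at the state $(s_n,k+n)$. This proves the first claim. For $t\le r\le s$ we get
\[
P_{t,k}(\tau_t^1>s)=(\beta_t/\beta_s)^a\le(\beta_r/\beta_s)^{\alpha_S}.
\]
Since $\delta<\alpha_S$ and $\tau_t^1\ge S$, the moments $\E_{t,k}|\tau_t^1|^\delta$ are bounded on $[S,r]\times\N_0$. Now apply \ref{C2}.
\end{proof}

Put $D:=[S,0]\times\N_0$. The HJB equation is the system
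\begin{equation}\label{eq:HJB}
\begin{aligned}
\partial_tW(t,k,0)&=\lambda(t,k)\bigl(W(t,k,0)-W(t,k+1,1)\bigr),\\
W(t,k,1)&=c(t,k)\wedge W(t,k,0),\qquad (t,k)\in D,
\end{aligned}
\end{equation}
with boundary conditions
\begin{equation}\label{eq:BC}
W(t,k,1)=c(t,k),\qquad W(t,k,0)=\E_{t,k}C_{\tau_t^1}=Qc(t,k),\qquad t\ge0,\ k\in\N_0.
\end{equation}
As in \citet[Theorem~8]{ABT}, each $W(\cdot,k,0)$ is required to be absolutely continuous on $[S,0]$, and the differential equation to hold almost everywhere.

\begin{thm}[\citealp{ABT}]\label{thm:main}
Assume \ref{C1}--\ref{C3}. Then $V$ is the unique function that is bounded on $D\times\{0,1\}$, solves \eqref{eq:HJB} and satisfies \eqref{eq:BC}. The stopping time
\[
\tau^*:=\inf\{t\ge S:\ \Delta_t=1,\ c(t,N_t)\le V(t,N_t,0)\}
\]
belongs to $\cT$ and minimizes $\E C_\tau$ over $\cT$.
\end{thm}

Section~\ref{sec:existence} constructs a bounded solution, and Section~\ref{sec:verification} shows that every bounded solution equals $V$.

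\begin{rem}
The costs need not be continuous, which is why derivatives are taken almost everywhere. If each $c(\cdot,k)$ is continuous on $[S,0]$, formula \eqref{eq:integral} below shows that $V$ satisfies \eqref{eq:HJB} everywhere. A bounded solution in the everywhere sense is Lipschitz in $t$ for each $k$, so the uniqueness statement covers it.
\end{rem}

\section{Existence of a bounded solution}\label{sec:existence}

We begin beyond the target. This is the only place where \ref{C1} and \ref{C3} enter.

\begin{lemm}\label{lem:boundary}
For $t\ge0$ and $k\in\N_0$ we have $c(t,k)\le Qc(t,k)=V(t,k,0)$. Hence, by \eqref{eq:choice}, $V$ satisfies \eqref{eq:BC}.
\end{lemm}

\begin{proof}
Write $T:=\tau_t^1$ and $A:=\{N_t=k\}$, and note that $P(A)>0$. Given $\tau\in\cT_t$, use \ref{C3} to compare $T$ with the rule that equals $\tau$ on $A$ and $T$ elsewhere. Since $\E C_T=\E\,Qc(t,N_t)<\infty$, the contributions of $A^c$ cancel, and $\E_{t,k}C_\tau\ge\E_{t,k}C_T$. This proves the equality.

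For the inequality, round $T$ up to the nearest point $\sigma_m$ of the grid $t+\frac1m\N_0$. On $[t,T+1]$ the process $C$ is dominated by the integrable variable $K(1+(T+1)^\delta)$. Optional sampling in discrete time therefore gives $c(t,k)\le\E_{t,k}C_{\sigma_m}$. By \ref{C3} and \ref{C1},
\[
c(s,k+1)\le\E_{s,k+1}C_u\le c(u,k+1),\qquad 0\le s\le u.
\]
So $c(\cdot,k+1)$ is monotone on $[0,\infty)$, and $T$, having a density, a.s.\ avoids its countably many discontinuities. As $N_{\sigma_m}=k+1$ for large $m$, we get $C_{\sigma_m}\to C_T$ a.s.\ under $P_{t,k}$. Dominated convergence finishes the proof.
\end{proof}

For $w:D\to\R$ define
\[
g_w(t,k):=\begin{cases}c(t,k)\wedge w(t,k),&t\le0,\\ c(t,k),&t>0.\end{cases}
\]

\begin{lemm}\label{lem:fixed}
The bounded solutions of \eqref{eq:HJB} that satisfy \eqref{eq:BC} at $t=0$ are exactly the functions given by $W(\cdot,\cdot,0)=w$ and $W(\cdot,\cdot,1)=c\wedge w$, where $w$ is bounded and measurable and
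\begin{equation}\label{eq:fixed}
w=Qg_w\quad\text{on }D.
\end{equation}
Such a function $w$ exists.
\end{lemm}

\begin{proof}
After division by $\beta_t^a$, equation \eqref{eq:fixed} reads
\begin{equation}\label{eq:integral}
\beta_t^{-a}w(t,k)=\beta_0^{-a}Qc(0,k)+\int_t^0\beta_s^{-a}\lambda(s,k)\,(c\wedge w)(s,k+1)\td s.
\end{equation}
Since $\partial_t(\beta_t^{-a}w)=\beta_t^{-a}(\partial_tw-\lambda w)$, this is the integral form of the differential equation in \eqref{eq:HJB} with terminal value $w(0,k)=Qc(0,k)$. The remaining condition $W(0,k,1)=c(0,k)$ then holds by Lemma~\ref{lem:boundary}. This proves the first claim.

Now set $w_0:=Qc$ and $w_{n+1}:=Qg_{w_n}$ on $D$. The map $w\mapsto Qg_w$ preserves order and non-negativity, and $w_1\le w_0$ because $g_{w_0}\le c$. Thus $w_n$ decreases to a measurable $w$ with $0\le w\le Qc$, which is bounded by Proposition~\ref{prop:chain}. Dominated convergence, with majorant $c$, gives \eqref{eq:fixed}.
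\end{proof}

\section{Verification}\label{sec:verification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w$ be any bounded measurable solution of \eqref{eq:fixed}, and fix $(t,k)\in D$. We show that $V(t,k,0)=w(t,k)$.

Let $\tau\in\cT_t$. By \eqref{eq:restart} and Lemma~\ref{lem:boundary}, on $\{\tau>0\}$ we have
\[
\E_{t,k}[C_\tau\mid\cF_0]\ge Qc(0,N_0)=\E_{t,k}[C_{\tau_0^1}\mid\cF_0].
\]
Replacing $\tau$ by $\tau\wedge\tau_0^1$ thus does not raise the expected cost, and we may assume $\tau\le\tau_0^1$. Then $\tau=\tau_t^\nu$ with $1\le\nu\le1+N_0-N_t$. In particular, $X_0,\dots,X_{\nu-1}$ lie in $D$, and
\[
\E_{t,k}\,\nu\le1+|t|\,\lambda(t,k)<\infty.
\]

Since $g_w\le c$ everywhere and $g_w\le w$ on $D$, we have the pathwise inequality
\begin{equation}\label{eq:path}
c(X_\nu)+\sum_{j=1}^{\nu-1}w(X_j)\ \ge\ \sum_{j=1}^{\nu}g_w(X_j).
\end{equation}
The event $\{\nu\ge j\}$ is determined by the path up to $\tau_t^{j-1}$. Hence Proposition~\ref{prop:chain} and \eqref{eq:fixed} give
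\[
\E_{t,k}\sum_{j=1}^{\nu}g_w(X_j)
=\sum_{j\ge1}\E_{t,k}\bigl[\mathbf 1_{\{\nu\ge j\}}\,Qg_w(X_{j-1})\bigr]
=w(t,k)+\E_{t,k}\sum_{j=1}^{\nu-1}w(X_j).
\]
Sums and expectations may be interchanged, and the last expectation is finite, because $g_w$ is bounded below, $w$ is bounded and $\nu$ is integrable. Taking expectations in \eqref{eq:path} and cancelling this term, we obtain
\[
\E_{t,k}C_\tau\ge w(t,k).
\]

Next take $\nu^*:=\min\{j\ge1:g_w(X_j)=c(X_j)\}$. This rule stops no later than $\tau_0^1$, and $g_w(X_j)=w(X_j)$ for $1\le j<\nu^*$. So \eqref{eq:path} is an equality for $\nu^*$, and its expected cost is exactly $w(t,k)$. We conclude that $V(t,k,0)=w(t,k)$ and that $\nu^*$ attains the infimum.

By \eqref{eq:choice}, also $V(\cdot,\cdot,1)=c\wedge w$ on $D$. Lemmas~\ref{lem:boundary} and~\ref{lem:fixed} now show that $V$ is a solution of \eqref{eq:HJB} and \eqref{eq:BC} that is bounded on $D\times\{0,1\}$, and that it is the only one.

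Finally, $g_w=c$ holds exactly where $c\le V(\cdot,\cdot,0)$. On $D$ this follows from $w=V(\cdot,\cdot,0)$, and beyond the target both conditions always hold, by Lemma~\ref{lem:boundary}. For $(t,k)=(S,0)$, the optimal rule $\tau_S^{\nu^*}$ is therefore $\tau^*$.
\end{proof}

\section{An application to the One-Step-Look-Ahead rule}

The One-Step-Look-Ahead (OSLA) rule takes the first free lot at which $c\le Qc$. Before the target, it thus uses the starting point $w_0$ of our iteration in place of the limit. For the distance cost, \citet[Proposition~11]{ABT} find its thresholds
\[
t_k:=\beta_0\bigl(2^{-1/(\alpha_S+k-1)}-1\bigr),
\]
and they give numerical evidence that it is not optimal. See \citet{Tam} for the counterpart in discrete time. Inequality \eqref{eq:path} yields a proof when $t_1\ge S$.

\begin{prop}
Let $c(t,k)=|t|$, $\alpha_S>1$ and $t_1\ge S$. Then the expected cost of the OSLA rule is strictly larger than $V(S,0,0)$.
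\end{prop}

\begin{proof}
Conditions \ref{C1}--\ref{C3} hold with $\delta=1$. For $(t,k)\in D$ and $T:=\tau_t^1$, integrating the tail $(\beta_t/\beta_s)^a$ gives $\E_{t,k}T=t+\beta_t/(a-1)$ and $\E_{t,k}T^+=\beta_t^a\beta_0^{1-a}/(a-1)$. As $|T|=2T^+-T$, we get
\[
Qc(t,k)-c(t,k)=\frac{\beta_t}{a-1}\Bigl(2(\beta_t/\beta_0)^{a-1}-1\Bigr),
\]
which has the sign of $t-t_k$. Note that $S\le t_1<t_2<0$.

Let $w=V(\cdot,\cdot,0)$ on $D$. For $s\in(t_1,t_2)$ we have $g_w(s,2)\le w(s,2)\le Qc(s,2)<c(s,2)$. Hence
\[
w(t_1,1)=Qg_w(t_1,1)<Qc(t_1,1)=c(t_1,1).
\]
By continuity, $w(\cdot,1)<c(\cdot,1)$ on some interval $(t_1,t_1+\varepsilon)\subset[S,0]$. With positive probability the first free lot lies in this interval. The OSLA rule then takes it, and \eqref{eq:path} is strict. By Lemma~\ref{lem:boundary} this rule stops no later than $\tau_0^1$, so the computation following \eqref{eq:path} applies and gives an expected cost strictly above $w(S,0)$.
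\end{proof}

The hypotheses hold for three of the four parameter sets in \citet[Table~1]{ABT}. For instance, $S=-1$ and $\alpha_S=\beta_S=2$ give $t_1=3(2^{-1/2}-1)>-1$.

\end{document}
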